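\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\iv}[1]{\llbracket #1 \rrbracket}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\sloppy
\allowdisplaybreaks[1]

\title{Private Storage Over Arbitrary Networks of Pairwise Keys: The Capacity for Each Fixed Exact Threshold to Within a Polylogarithmic Factor}
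\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants to place a file on $L$ servers so that any $t$ of them can recover it, while any $z$ honest-but-curious servers learn nothing about it. Some pairs of parties hold independent secret keys of arbitrary lengths, and all parties may interact over an authenticated public channel. We introduce a combinatorial parameter $\sigma$ of the network of keys, defined through tree decompositions, and prove that the storage capacity is at most $\sigma$. For exact thresholds, i.e., $t=z+1$, we prove that the capacity is at least $\sigma/O(t^5\log^3 L)$ on every network. No assumption is made on the topology or on the relative key lengths, whereas the classical cut-set and private-key bounds can be loose by a factor linear in $L$. Our scheme only uses secret sharing, routing, and one-time pads on individual links. Hence, for exact thresholds, public discussion and nonlinear coding never gain more than the factor above. The main tool is an approximate max-flow min-cut theorem for multi-route flows with arbitrary capacities.
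\end{abstract}

\section{Introduction}

Secret sharing \cite{shamir,blakley} protects a stored file against the loss of some servers and the compromise of others. It presupposes a secure channel from the owner of the file to every server. Chou \cite{chou} put a price on this assumption by replacing these channels with secret keys and public communication. If the user shares a long key of $n$ bits with each of $L$ servers, then the longest file that any $t$ servers can recover, and that is hidden from any $z$ servers, has $n(t-z)$ bits. It is also optimal to create the shares first and then encrypt them with one-time pads. Variants with several dealers and with partial leakage are studied in \cite{chou2} and \cite{keshvari}, and \cite{chou} asks what happens for more general correlated resources.

In a large system, the user may have keys with only a few servers, and the servers have keys with some of their peers. A quantum key distribution network is a typical instance. Shares must then travel through the very servers from which they are to be hidden. This resource is the pairwise independent network model. Without collusion ($z=0$, $t=1$), its capacity is known for every network \cite{pin,nn}: it is the fractional spanning tree packing number, which the theorem of Nash-Williams and Tutte \cite{nw,tutte} expresses as a minimum over partitions. With collusion and $t=z+1$, the networks on which sharing is possible are known \cite{ddwy}. Shah, Rashmi, and Ramchandran \cite{srr} gave an efficient scheme for networks that satisfy a propagation condition, and left open the problem of finding tight bounds on the communication cost in general networks. Later work on key distribution with untrusted nodes gives rates under connectivity assumptions \cite{le,sl}, or compares key relaying with secure network coding \cite{ando}.

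In this paper, we determine the capacity of every network of pairwise keys, for $t=z+1$, up to a factor $O(t^5\log^3L)$. The answer is the Nash-Williams--Tutte formula with partitions replaced by tree decompositions whose bags overlap in at most $z$ servers. As an upper bound, the formula holds for all $t>z$ and for all interactive protocols, and it is exact in the settings of \cite{chou} and \cite{pin,nn}. Our lower bound uses keys only as one-time pads on their own links. Thus, for exact thresholds and up to the factor above, \emph{the separation principle of \cite{chou} holds on every network}, and the problem of \cite{srr} is solved for undirected networks and long secrets.

The main difficulty is the achievability part. It reduces to comparing multicommodity flows in which each unit travels on $k=z+1$ disjoint paths with the corresponding cuts. For $k=1$, the two are within a logarithmic factor \cite{gvy}. Polylogarithmic bounds were obtained for $k=2$ \cite{ck,bc}, and, for edge-disjoint paths, for $k=3$ \cite{ks1} and for a single source and fixed $k$ \cite{ks2}. For larger $k$ and many sources, the approximation results that we are aware of need unit capacities or relax the number of paths \cite{cmvz}. We can afford neither restriction, and we prove a bound $O(k^3\log^2L)$ for all $k$ and all capacities.

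Section \ref{sec:mot} explains the problem informally and compares it with known settings, and Section \ref{sec:ps} defines it. Section \ref{sec:res} contains the main results. Section \ref{sec:ext} extends them to ramp thresholds with symmetric leakage and to conference keys with untrusted relays. Section \ref{sec:con} lists what remains open. Proofs are in the appendices.

\section{Problem motivation and comparison with known settings}\label{sec:mot}

Represent the user and the servers as the vertices of a graph, with a link of weight $c_e$ between two parties that share about $nc_e$ key bits.

\textbf{When nobody colludes}, and every server must learn the file, the only obstacle is a partition of the parties. To join $m+1$ groups, each file bit must cross at least $m$ links. Hence, the file rate is at most the weight of the links between the groups divided by $m$. The minimum of this ratio is the \emph{strength} of the graph, and it equals the capacity \cite{pin,nn}.

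\textbf{When $z$ servers collude} and $t=z+1$, fix a coalition $\cU$ of size $z$. Given the knowledge of $\cU$, the file is secret, yet every other server can compute it. Hence, the private-key converse of \cite{cn04} bounds the file rate by the strength of the graph without $\cU$. This bound implies the cut-set bounds, but it is far from the truth. On a cycle with unit weights and $z=1$, it equals $1$, and we will see that the capacity is $1/(L-1)$. The reason is that one protocol must resist all coalitions, and the costs of resisting different coalitions can add up.

\textbf{In this paper, we identify when these costs add up.} We address the following questions.
\begin{enumerate}
\item Which structures in a network of keys limit the length of the file?
\item If a network has no such structure, can a long file be stored?
\item How much can be gained by designing the shares and their distribution jointly, with unlimited public discussion?
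\item Can the capacity of a given network be estimated efficiently?
\end{enumerate}

\section{Problem statement}\label{sec:ps}

Notation: For integers $a,b$, let $\iv{a,b}$ be the set of integers from $a$ to $b$. For variables $(X_v)$ and a set $\cS$ of indices, let $X_{\cS}\triangleq(X_v)_{v\in\cS}$.

The user is Party $0$, the servers are indexed by $\cL\triangleq\iv{1,L}$, and $\cV\triangleq\{0\}\cup\cL$. A \emph{network} is an undirected simple graph $(\cV,\cE)$ with a key rate $c_e\geq0$ for each link $e\in\cE$. For $\cD\subseteq\cE$, let $c(\cD)\triangleq\sum_{e\in\cD}c_e$. Throughout, $0\leq z<t\leq L$ and
\[
\lambda\triangleq1+\lceil\log_2L\rceil .
\]

\begin{defn}\label{def:strategy}
A storage strategy with blocklength $n\geq1$ and file length $r^{(F)}$ involves the following mutually independent random variables:
\begin{itemize}
\item a uniform file $F$ of $r^{(F)}$ bits, known to the user;
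\item for each $e\in\cE$, a uniform key $K_e$ of $\lfloor nc_e\rfloor$ bits, known to the two ends of $e$;
\item for each $v\in\cV$, local randomness $R_v$ with a finite alphabet, known to Party $v$.
\end{itemize}
Let $X_v$ collect the variables known to Party $v$. The strategy has two phases.
\begin{enumerate}
\item The parties publish finitely many messages $M\triangleq(M_1,M_2,\ldots)$. The message $M_i$ is sent by a prescribed party $v_i$ and is a function of $X_{v_i}$ and $M^{i-1}\triangleq(M_1,\ldots,M_{i-1})$.
\item Server $l$ stores a function $S_l$ of $(X_l,M)$.
\end{enumerate}
The strategy is \emph{link-by-link} if it runs a protocol with fixed-length messages between adjacent parties, and uses $K_e$ only as a one-time pad for the messages on $e$.
\end{defn}

A link-by-link strategy needs no public channel if each link $e$ is a secure channel that carries $\lfloor nc_e\rfloor$ bits in total over its two directions.

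\begin{defn}\label{def:cap}
The capacity $C(t,z)$ is the supremum of $r^{(F)}/n$ over all storage strategies such that, for all $\cA,\cU\subseteq\cL$,
\begin{align}
|\cA|\geq t&\implies H(F|S_{\cA})=0,\label{eq:rec}\\
|\cU|\leq z&\implies I(F;M,X_{\cU})=0.\label{eq:sec}
\end{align}
The same supremum over link-by-link strategies is denoted by $C_{\mathrm{link}}(t,z)$.
\end{defn}

Condition \eqref{eq:sec} covers everything that the coalition sees during the protocol, including what it relays. We next define the structures that will determine the capacity.

\begin{defn}\label{def:cover}
A \emph{tree cover} is a sequence $\mathbf B=(\cB_0,\ldots,\cB_m)$, $m\geq1$, of subsets of $\cV$, called bags, such that
\begin{itemize}
\item the union of the bags is $\cV$, and the user belongs to $\cB_0$ only;
\item for each $j\in\iv{1,m}$, the \emph{overlap} $\cZ_j\triangleq\cB_j\cap\cB_{<j}$, where $\cB_{<j}\triangleq\bigcup_{i<j}\cB_i$, is contained in one bag $\cB_{p(j)}$ with $p(j)<j$.
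\end{itemize}
Let $\cost(\mathbf B)$ be the total rate of the links whose two ends do not lie in a common bag. The \emph{$(t,z)$-strength} of the network is
\[
\sigma(t,z)\triangleq\min_{\mathbf B}\frac{\cost(\mathbf B)}{m},
\]
where $\mathbf B$ ranges over the tree covers with $|\cB_j|\geq t$ and $|\cZ_j|\leq z$ for all $j\in\iv{1,m}$.
\end{defn}

The pairs $\{j,p(j)\}$ form a tree. Thus, $\sigma(t,z)$ is the least key rate per tree edge that one must discard to leave a network made of authorized groups, glued together in a tree along unauthorized sets. For $z=0$ and $t=1$, these tree covers are the partitions of $\cV$, so that $\sigma(1,0)$ is the usual strength.

\section{Main results}\label{sec:res}

Section \ref{sec:imp} shows that $\sigma(t,z)$ bounds the capacity from above. Section \ref{sec:capa} shows that, for $t=z+1$, it also bounds the capacity from below, up to a factor that depends only on $t$ and $\log L$.

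\subsection{Impossibility results}\label{sec:imp}

\begin{thm}[Converse on the file length]\label{th:conv}
For every network and all $0\leq z<t\leq L$, we have
\[
C(t,z)\leq\sigma(t,z).
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

Theorem \ref{th:conv} says that the costs of resisting the coalitions $\cZ_1,\ldots,\cZ_m$ of a tree cover add up. The proof tracks how far the knowledge of the parties is from being Markov along the tree. Public discussion cannot increase this quantity. It starts at no more than $n\cost(\mathbf B)$, and it must end at no less than $mr^{(F)}$.

The bound is exact for $(t,z)=(1,0)$ by \cite{pin,nn}. It is also exact in the following examples, where all the links have unit rate.

\emph{Star.} If the user is linked to every server and there is no other link, then the bags $\iv{0,L-t+z}$ and $\iv{L-t+1,L}$ give $\sigma(t,z)\leq t-z$. This is the capacity found in \cite{chou}.

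\emph{Cycle.} Consider the cycle $0,1,\ldots,L,0$ with $L\geq2$, $t=2$, and $z=1$. The bags $\cB_j=\{j,j+1\}$, $j\in\iv{0,L-1}$, miss one link, so that $\sigma(2,1)\leq1/(L-1)$. To achieve this rate, write the file as a sum of $L$ random parts, and send the $l$th part in both directions from the user, stopping just before Server $l$. Each server misses exactly its own part, and each link carries at most $L-1$ parts.

\emph{Complete graph.} Let $t=z+1$ and fix a set $\cU$ of $z$ servers. The bags $\cU\cup\{v\}$, $v\notin\cU$, give $\sigma(t,z)\leq(L+1-z)/2$. The random sharing protocol of \cite{dn} achieves this rate. Each party sends to every other party one evaluation of a random polynomial of degree at most $z$, which uses two symbols per link. A Vandermonde matrix maps these $L+1$ polynomials to $L+1-z$ polynomials of which a coalition knows only its own evaluations. The user then publishes the file padded with its evaluations.

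\subsection{Capacity results}\label{sec:capa}

We start with a statement about graphs. Fix a set $\cT\subseteq\cV$ of \emph{terminals}. A \emph{route} between two distinct terminals is a list of $z+1$ paths between them such that every non-terminal lies on at most one path of the list. The paths may share terminals and links between terminals. Given link lengths $\ell_e\geq0$, the length of a route is the sum of the lengths of its paths. Define
\[
\eta\triangleq16(z+1)^3\lambda^2 .
\]

\begin{thm}[Multi-route cuts]\label{th:cut}
For every network, every $\cT\subseteq\cV$, all lengths $\ell_e\geq0$, and every $\delta>0$, there is a set $\cD\subseteq\cE$ with
\[
c(\cD)\leq\frac{\eta}{\delta}\sum_{e\in\cE}c_e\ell_e
\]
such that any two terminals that have a route in $\cE\setminus\cD$ have a route of length at most $\delta$ in $\cE\setminus\cD$.
\end{thm}
\begin{proof}
See Appendix \ref{app:cut}.
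\end{proof}

By linear programming duality, Theorem \ref{th:cut} says that the cheapest way to destroy all routes between given pairs of terminals costs at most $\eta$ times the largest fractional packing of such routes.

For $z=0$, one removes balls from the graph one at a time \cite{gvy}. For $z>0$, a piece that has been cut off stays attached through $z$ vertices. Later cuts can pass through it and charge its links again and again. We prevent this by making each piece insensitive to cuts of a given cost. A dimension argument shows that at most $z^2$ further cuts per piece suffice.

\begin{thm}[Capacity of every network]\label{th:main}
Let $t=z+1$ and $\Gamma\triangleq80\,t^5\lambda^3$. For every network, we have
\[
\frac{\sigma(t,z)}{\Gamma}\leq C_{\mathrm{link}}(t,z)\leq C(t,z)\leq\sigma(t,z).
\]
Moreover, the lower bound is approached by strategies in which each server stores at most $6r^{(F)}$ bits.
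\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The scheme has two layers. First, the user encodes the file with a ramp scheme \cite{bm,yamamoto} and assigns each share to a committee that contains about a fraction $1/t$ of the servers. Any $t$ servers meet more committees than any $z$ servers. Second, each share is passed among the members of its committee along routes, which hide it from any $z$ non-members. Theorem \ref{th:cut} shows that the network has room for these routes. The use of random terminal sets to handle vertex connectivity comes from \cite{chk}, and transmission over disjoint paths comes from \cite{ddwy}.

\begin{cor}\label{cor:main}
Let $t=z+1$.
\begin{enumerate}
\item For a graph $(\cV,\cE)$, let $P$ be the minimum of $c(\cE)$ over all rates with $\sigma(t,z)\geq1$, which is the value of a linear program ($P=\infty$ if it is infeasible). The infimum of the total key length per file bit on this graph lies in $[P,\Gamma P]$. So does the infimum of the total communication per file bit of protocols with fixed-length messages over secure links.
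\item For rational rates, a randomized algorithm that runs in time polynomial in the input size outputs a number $\widehat C$ such that $\widehat C\leq C(t,z)\leq\Gamma\widehat C$ with probability at least $3/4$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

Interpretation: Fix an exact threshold. If a network cannot store a long file, then, up to a polylogarithmic factor, there is always the same reason: after a little key is discarded, the network falls into a tree of many groups that are attached to each other through at most $z$ servers. If there is no such tree cover, then routing is enough to store a long file.

\section{Extension to ramp thresholds and untrusted relays}\label{sec:ext}

\subsection{Problem statement}

For $t>z+1$, a strategy may leave some poorly connected servers without useful information, so that $\sigma(z+1,z)$ no longer limits the capacity. The leakage symmetry condition of \cite{chou} excludes such strategies. In our model, it reads
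\begin{align}\label{eq:sym}
|\cS|=|\cS'|\implies I(F;M,X_{\cS})=I(F;M,X_{\cS'})
\end{align}
for all $\cS,\cS'\subseteq\cL$. Let $C_{\mathrm{sym}}(t,z)$ be the capacity under \eqref{eq:rec}, \eqref{eq:sec}, and \eqref{eq:sym}.

Next, fix a set $\cT\subseteq\cV$ of at least two trusted parties with $0\in\cT$, and regard the other parties as relays. Let $C_{\cT}(z)$ be the supremum of $r^{(F)}/n$ over the strategies in which every party in $\cT$ can compute $F$ and \eqref{eq:sec} holds for all sets $\cU$ of at most $z$ relays. This is conference key agreement with untrusted relays, a problem raised for instance in \cite{neumann}. Let $\sigma_{\cT}(z)$ be the minimum of $\cost(\mathbf B)/m$ over the tree covers in which every bag meets $\cT$ and every overlap is a set of at most $z$ relays.

\subsection{Results}

\begin{thm}\label{th:ext}
For every network and all $0\leq z<t\leq L$, we have
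\begin{align}
\frac{\sigma(z+1,z)}{80(z+1)^5\lambda^3}&\leq C_{\mathrm{sym}}(t,z)\leq t(t-z)\,\sigma(z+1,z),\label{eq:ext1}\\
\frac{\sigma_{\cT}(z)}{16(z+1)^3\lambda^3}&\leq C_{\cT}(z)\leq\sigma_{\cT}(z).\label{eq:ext2}
\end{align}
Both lower bounds hold for link-by-link strategies.
\end{thm}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

\section{Concluding remarks}\label{sec:con}

We studied private storage over an arbitrary network of independent pairwise keys. The $(t,z)$-strength bounds the capacity for all thresholds, and for $t=z+1$ it determines the capacity of every network within a factor $O(t^5\log^3L)$.

We have not determined the capacity exactly, and we did not try to optimize the exponents. Two questions seem the most interesting. The first is whether the factor can be made independent of $L$, as it is for $z=0$. The second is whether $\sigma(t,z)$ also approximates $C(t,z)$ for $t>z+1$ when leakage symmetry is not imposed.

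\appendices

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}

The following lemma extends the partition bound for interactive discussion of \cite{cn04,cn08} to overlapping bags. The quantity $\Psi$ in its proof is the divergence from a tree-structured approximation, as in \cite{chowliu}.

\begin{lem}\label{lem:tree}
For every storage strategy and every tree cover $\mathbf B$, we have
\[
\sum_{j=1}^mI(F;X_{\cB_j}|X_{\cZ_j},M)\leq n\cost(\mathbf B).
\]
\end{lem}
\begin{proof}
For a random variable $W$, define
\begin{align*}
\Psi(W)&\triangleq\sum_{j=0}^mH(X_{\cB_j}|W)-\sum_{j=1}^mH(X_{\cZ_j}|W)\\
&\qquad-H(X_{\cV}|W).
\end{align*}
We have
\begin{align*}
\Psi(M)&\stackrel{(a)}=\sum_{j=1}^m\big[H(X_{\cB_j}|X_{\cZ_j},M)-H(X_{\cB_j}|X_{\cB_{<j}},M)\big]\\
&\stackrel{(b)}=\sum_{j=1}^mI(X_{\cB_{<j}};X_{\cB_j}|X_{\cZ_j},M)\\
&\stackrel{(c)}\geq\sum_{j=1}^mI(F;X_{\cB_j}|X_{\cZ_j},M),
\end{align*}
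where $(a)$ follows from $\cZ_j\subseteq\cB_j$ and the chain rule for $H(X_{\cV}|M)$, $(b)$ follows from $\cZ_j\subseteq\cB_{<j}$, and $(c)$ follows from $0\in\cB_0$.

Next, we show that $\Psi(M^i)\leq\Psi(M^{i-1})$. Let $f(\cS)\triangleq I(M_i;X_{\cS}|M^{i-1})$, which is non-decreasing in $\cS$. Then,
\[
\Psi(M^{i-1})-\Psi(M^i)=\sum_{j=0}^mf(\cB_j)-\sum_{j=1}^mf(\cZ_j)-f(\cV).
\]
Choose a bag $\cB_a$ that contains the sender of $M_i$, so that $f(\cB_a)=f(\cV)$. Map each tree edge $\{j,p(j)\}$ to its end that is farther from $a$. This is a bijection onto $\iv{0,m}\setminus\{a\}$, and $\cZ_j$ is contained in the bags at both ends. Hence, the right-hand side is non-negative.

It remains to evaluate $\Psi$ before any message. By independence, each variable of Definition \ref{def:strategy} contributes its entropy times $N_1-N_2-1$, where $N_1$ and $N_2$ are the numbers of bags and of overlaps that contain a party who knows it. The bags that contain a party $v$ form a subtree, whose edges are the pairs $\{j,p(j)\}$ with $v\in\cZ_j$. Hence, $F$ and the variables $R_v$ contribute $0$. For the key of a link $\{u,v\}$, $N_1-N_2$ is the number of components of the union of the subtrees of $u$ and $v$. It is $1$ if some bag contains both, and $2$ otherwise. The initial value is thus at most $n\cost(\mathbf B)$.
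\end{proof}

If $|\cB_j|\geq t$ and $|\cZ_j|\leq z$, then $I(F;X_{\cB_j}|X_{\cZ_j},M)=r^{(F)}$ by \eqref{eq:rec} and \eqref{eq:sec}. Lemma \ref{lem:tree} then gives $mr^{(F)}\leq n\cost(\mathbf B)$, which proves Theorem \ref{th:conv}.

\section{Proof of Theorem \ref{th:cut}}\label{app:cut}

Let $k\triangleq z+1$ and $\rho\triangleq\delta/k$. For a set $\cA$ of links, let $\vol(\cA)\triangleq\sum_{e\in\cA}c_e\ell_e$, and let $\Lambda\triangleq\vol(\cE)$. If $\Lambda=0$, then it suffices to delete the links of positive length. We assume $\Lambda>0$.

Attach to each terminal $u$ a loop $o_u$ of zero rate and zero length. Loops lie on no path and will never be deleted. For disjoint sets $\cA,\cB$ of links, the \emph{boundary} $\partial(\cA,\cB)$ is the set of vertices incident with both. A \emph{separation} of a set $\cH$ of links is a partition $(\cA,\cB)$ of $\cH$ whose boundary has at most $z$ vertices and contains no terminal. If $o_u\in\cA$ and $o_v\in\cB$, then every path from $u$ to $v$ in $\cH$ meets the boundary, so that $u$ and $v$ have no route in $\cH$.

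\subsection{A family of cuts for one pair of terminals}

\begin{lem}\label{lem:sweep}
Let $\cH$ be a set of links that contains the loops. Assume that two terminals $u,v$ have a route in $\cH$, but none of length at most $\delta$. Then, there is a set $\Theta\subset\mathbb R$ of Lebesgue measure at least $\rho$ and, for each $\theta\in\Theta$, a partition $(\cA_\theta,\cD_\theta,\cB_\theta)$ of $\cH$ such that
\begin{enumerate}
\item $\Theta$ is a finite union of intervals of the form $[a,b)$, on each of which the partition is constant;
\item $(\cA_\theta,\cB_\theta)$ is a separation of $\cH\setminus\cD_\theta$ with $o_u\in\cA_\theta$ and $o_v\in\cB_\theta$, and $\cD_\theta$ contains no loop;
\item for each $e$, the set $\{\theta:e\in\cD_\theta\}$ has measure at most $\ell_e$;
\item if $\theta<\theta'$, then $\cD_\theta\subseteq\cA_{\theta'}\cup\cD_{\theta'}$ and $\cD_{\theta'}\subseteq\cB_\theta\cup\cD_\theta$.
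\end{enumerate}
\end{lem}
\begin{proof}
By the integrality of network flows, the length of a shortest route is the minimum cost of a flow of value $k$ from $u$ to $v$ in $\cH$, with capacity $1$ on each non-terminal and no other capacity constraint. By duality, there are numbers $\Delta$ and $y_w\geq0$, $w\in\cV$, with $y_w=0$ on terminals, such that
\[
k\Delta-\textstyle\sum_wy_w>\delta
\]
and every path from $u$ to $v$ has weight at least $\Delta$, where links weigh $\ell_e$ and vertices weigh $y_w$.

Let $a_w\in[0,\infty]$ be the least weight of a path from $u$ to $w$, not counting $y_w$, and let $b_w\triangleq a_w+y_w$. For $\theta\in[0,\Delta)$, call $w$ \emph{early} if $b_w\leq\theta$, \emph{late} if $a_w>\theta$, and \emph{current} otherwise. Then, $u$ is early, $v$ is late, and no terminal is current. Let $h(\theta)$ be the number of current vertices and $\Theta\triangleq\{\theta\in[0,\Delta):h(\theta)\leq z\}$. We have $\int_0^\Delta(k-h(\theta))\,d\theta>\delta$. The integrand is at most $k$ on $\Theta$ and at most $0$ elsewhere, so that $\Theta$ has measure at least $\rho$.

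Let $\cD_\theta$ consist of the links with an early end and a late end, $\cA_\theta$ of the other links with an early end, and $\cB_\theta$ of the remaining links. Property 1 is clear. Only current vertices can be in $\partial(\cA_\theta,\cB_\theta)$, which gives Property 2. If $e=\{w,w'\}$ with $a_w\leq a_{w'}$, then $e\in\cD_\theta$ implies $b_w\leq\theta<a_{w'}\leq b_w+\ell_e$, which gives Property 3. Finally, an early vertex stays early when $\theta$ increases, and a late vertex stays late when $\theta$ decreases, which gives Property 4.
\end{proof}

\subsection{Robust sets of links}

Fix a set $\cZ$ of at most $z$ non-terminals. For a set $\cR$ of links and $\cS,\cS'\subseteq\cZ$, let $\kappa_{\cR}(\cS,\cS')$ be the least size of a set of non-terminals that meets every path from $\cS$ to $\cS'$ in the graph $(\cV,\cR)$, one-vertex paths included. We call the function $\kappa_{\cR}$ the \emph{profile} of $\cR$ on $\cZ$. The profile has exponentially many entries, but it cannot change many times.

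\begin{lem}\label{lem:chain}
If $\cR_0\supseteq\cR_1\supseteq\cdots$, then $\kappa_{\cR_{s+1}}\neq\kappa_{\cR_s}$ for at most $z^2$ values of $s$.
\end{lem}
\begin{proof}
Discard the loops and replace each terminal by $k$ copies with the same neighbors. A minimum vertex cut between $\cS$ and $\cS'$ has at most $|\cS|<k$ vertices. It thus misses one copy of each terminal, and by minimality it contains none. By Menger's theorem, $\kappa_{\cR}(\cS,\cS')$ is the largest number of vertex-disjoint paths from $\cS$ to $\cS'$ in the new graph.

We use the linear representation of such path systems from \cite{mason,ip}. Let $Y_{\cR}$ be the matrix indexed by the vertices of the new graph whose entry $(w,w')$ is an indeterminate $x_{w,w'}$ if $w$ and $w'$ are adjacent, and $0$ otherwise. Different ordered pairs have different indeterminates. Let $J_{\cR}\triangleq(\mathrm{Id}-Y_{\cR})^{-1}$, whose entries lie in the ring $\mathbb Q[[x]]$ of formal power series.

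Let $|\cS|=|\cS'|$. By Jacobi's identity, the minor of $J_{\cR}$ with rows $\cS$ and columns $\cS'$ is nonzero if and only if the minor of $\mathrm{Id}-Y_{\cR}$ with rows outside $\cS'$ and columns outside $\cS$ is nonzero. The nonzero terms of the latter correspond to the bijections from the complement of $\cS'$ to the complement of $\cS$ that send each vertex to itself or to a neighbor. Distinct bijections give distinct monomials. Such a bijection exists if and only if there are $|\cS|$ vertex-disjoint paths from $\cS$ to $\cS'$: one obtains the paths by iterating the bijection from each vertex of $\cS$, and conversely one maps each vertex to its successor on its path, or to itself if it is on no path. Hence, $\kappa_{\cR}$ is determined by the set of minors of the $\cZ\times\cZ$ submatrix of $J_{\cR}$ that vanish.

Let $\mathfrak p_{\cR}$ be the ideal of all rational polynomials in $|\cZ|^2$ variables that vanish at this submatrix. It determines $\kappa_{\cR}$, and it is prime because $\mathbb Q[[x]]$ is an integral domain. Deleting links sets some indeterminates to zero, which is a ring homomorphism. Hence, $\mathfrak p_{\cR_s}\subseteq\mathfrak p_{\cR_{s+1}}$, and the inclusion is strict when the profile changes. A polynomial ring in $|\cZ|^2$ variables over a field has Krull dimension $|\cZ|^2$ \cite{eisenbud}, i.e., a chain of its prime ideals has at most $|\cZ|^2$ strict inclusions.
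\end{proof}

We say that $\cR$ is \emph{$\tau$-robust} on $\cZ$ if $\kappa_{\cR\setminus\cD}=\kappa_{\cR}$ for every set $\cD$ of links with $c(\cD)\leq\tau$. The next lemma shows that a cheap cut never needs to delete links from a robust set.

\begin{lem}\label{lem:clean}
Let $\cR\subseteq\cH$ be $\tau$-robust on $\cZ$, with $\partial(\cR,\cH\setminus\cR)\subseteq\cZ$. Let $\cD\subseteq\cH$ satisfy $c(\cD)\leq\tau$, and let $(\cA,\cB)$ be a separation of $\cH\setminus\cD$. Then, there is a separation $(\cA',\cB')$ of $\cH\setminus(\cD\setminus\cR)$ with $\cA'\setminus\cR=\cA\setminus\cR$ and $\cB'\setminus\cR=\cB\setminus\cR$.
\end{lem}
\begin{proof}
Let $\cC\triangleq\partial(\cA,\cB)$, and let $\cW$ consist of $\cZ$ and the ends of the links of $\cR$. Let $\cS$ and $\cS'$ be the sets of vertices of $\cZ$ that are incident with $\cA\setminus\cR$ and with $\cB\setminus\cR$, respectively. Every path from $\cS$ to $\cS'$ in $\cR\setminus\cD$ starts at a vertex incident with $\cA$ and ends at a vertex incident with $\cB$, so that it meets $\cC\cap\cW$. Hence,
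\[
\kappa_{\cR}(\cS,\cS')=\kappa_{\cR\setminus\cD}(\cS,\cS')\leq|\cC\cap\cW|.
\]
Choose a set $\cC'$ of at most $|\cC\cap\cW|$ non-terminals that meets every path from $\cS$ to $\cS'$ in $\cR$. Call a vertex \emph{reached} if a path in $\cR$ that avoids $\cC'$ joins it to $\cS$. Put a link of $\cR$ in $\cA'$ if it has a reached end, and in $\cB'$ otherwise. Outside $\cR$, keep the sides given by $(\cA,\cB)$.

Consider $w\in\cW\setminus\cC'$, and recall that $w$ has a link in $\cH\setminus\cR$ only if $w\in\cZ$. If $w$ is reached, then all its links in $\cR$ are in $\cA'$, and $w\notin\cS'$, so that $w$ is not incident with $\cB'$. If $w$ is not reached, then none of its neighbors in $\cR$ is reached, and $w\notin\cS$, so that $w$ is not incident with $\cA'$. The links at the vertices outside $\cW$ are unchanged. Hence, $\partial(\cA',\cB')\subseteq\cC'\cup(\cC\setminus\cW)$, which is a set of at most $|\cC|\leq z$ non-terminals.
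\end{proof}

\subsection{The deletion procedure}

For $i\in\iv{1,\lambda}$, define
\[
\tau_i\triangleq2^{2-i}\frac{\Lambda}{\rho},\qquad q_i\triangleq\frac{\tau_i\rho}{8\lambda}.
\]
The procedure maintains the set $\cH$ of surviving links, which initially consists of $\cE$ and the loops. It also maintains a list of \emph{records}, which is initially empty. A record consists of a \emph{scale} $i\in\iv{1,\lambda}$, a separation $(\cA,\cB)$ of the set $\cH$ at the time of its creation, and its boundary $\cZ$ at that time. At any later time, the \emph{sides} of the record are $\cA\cap\cH$ and $\cB\cap\cH$. They form a separation of $\cH$ with boundary contained in $\cZ$, and their profiles are always taken on $\cZ$.

An \emph{$i$-cell} is a maximal set of links of $\cH$ that lie on the same side of every record of scale at most $i$. The $i$-cells partition $\cH$. The procedure repeats the following two steps, with priority to the first, until neither applies.

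\emph{Repair step.} If a side of a record of scale $i$ is not $\tau_i$-robust, then delete from $\cH$ a set of links without loops, of total rate at most $\tau_i$, whose deletion changes the profile of this side.

\emph{Main step.} Suppose that two terminals $u,v$ have a route in $\cH$, but none of length at most $\delta$. Since they have a route, $o_u$ and $o_v$ are on the same side of every record. Let $\cQ_i$ be the $i$-cell that contains them, and let $\cQ_0\triangleq\cH$.

Apply Lemma \ref{lem:sweep}. By Property 3, we have $\int_\Theta c(\cD_\theta)\,d\theta\leq\Lambda$. Hence, $c(\cD_\theta)\leq\tau_1$ on a subset of $\Theta$ of measure at least $\rho-\Lambda/\tau_1=\rho/2$. For $\theta$ in this subset, let $i(\theta)$ be the largest $i\in\iv{1,\lambda}$ such that
\begin{align}\label{eq:scales}
c(\cD_\theta\cap\cQ_{j-1})\leq\tau_j,\quad\forall j\in\iv{1,i}.
\end{align}
Choose $i$ such that $\Theta_i\triangleq\{\theta:i(\theta)=i\}$ has measure at least $\rho/(2\lambda)$. By maximality,
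\begin{align}\label{eq:lower}
i<\lambda,\ \theta\in\Theta_i\implies c(\cD_\theta\cap\cQ_i)>\tau_i/2 .
\end{align}
By Property 1, there is $\theta^*\in\Theta_i$ with half of the measure of $\Theta_i$ on each side.

Start from the separation $(\cA_{\theta^*},\cB_{\theta^*})$ of $\cH\setminus\cD_{\theta^*}$. For $j=1,\ldots,i$ in this order, and for each record of scale $j$, apply Lemma \ref{lem:clean} with $\cR$ equal to the side of the record that does not contain $o_u$. This side is $\tau_j$-robust because no repair step applies. The set $\cD$ at that stage is contained in $\cD_{\theta^*}\cap\cQ_{j-1}$, so that $c(\cD)\leq\tau_j$ by \eqref{eq:scales}. All these sides are disjoint from $\cQ_i$, and together they cover $\cH\setminus\cQ_i$. We thus obtain a separation $(\cA^*,\cB^*)$ of $\cH\setminus\cD^*$, where
\begin{align}
&\cD^*\triangleq\cD_{\theta^*}\cap\cQ_i,\qquad c(\cD^*)\leq\tau_i,\nonumber\\
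&\cA^*\cap\cQ_i=\cA_{\theta^*}\cap\cQ_i,\qquad\cB^*\cap\cQ_i=\cB_{\theta^*}\cap\cQ_i.\label{eq:agree}
\end{align}
Delete $\cD^*$ from $\cH$, and create a record of scale $i$ with the separation $(\cA^*,\cB^*)$.

\subsection{Analysis of the cost}

By \eqref{eq:agree}, the new record has $o_u$ and $o_v$ on different sides. Each main step thus strictly refines the partition of the loops defined by all the records, and there are at most $|\cT|-1\leq L$ main steps. By Lemma \ref{lem:chain}, each side of each record causes at most $z^2$ repair steps during the whole procedure. Hence, the procedure stops, and the set $\cD$ of all deleted links then has the route property of Theorem \ref{th:cut}. If $N_i$ is the number of records of scale $i$, then
\begin{align}\label{eq:total}
c(\cD)\leq(1+2z^2)\sum_{i=1}^{\lambda}N_i\tau_i .
\end{align}

\begin{lem}\label{lem:count}
For every $i\in\iv{1,\lambda}$, we have $N_i\tau_i\leq8\lambda\Lambda/\rho$.
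\end{lem}
\begin{proof}
For $i=\lambda$, we have $N_\lambda\tau_\lambda\leq L\tau_\lambda\leq2\Lambda/\rho$. For $i<\lambda$, define
\[
\Phi_i\triangleq\vol(\cE\setminus\cH)+\sum_{\cQ\text{ an $i$-cell}}\min\{\vol(\cQ),q_i\}.
\]
We have $0\leq\Phi_i\leq\Lambda$. Neither deleting a link nor splitting a cell can decrease $\Phi_i$. We show that each main step that creates a record of scale $i$ increases $\Phi_i$ by at least $q_i$. This gives $N_i\leq\Lambda/q_i$, which is the claim.

In such a step, the cell $\cQ_i$ is divided into $\cA^*\cap\cQ_i$, $\cB^*\cap\cQ_i$, and the deleted set $\cD^*$. Let $a$ and $b$ be the volumes of the first two sets. Let $\Theta^-$ and $\Theta^+$ be the parts of $\Theta_i$ below and above $\theta^*$, and let $d^\pm\triangleq\int_{\Theta^\pm}c(\cD_\theta\cap\cD^*)\,d\theta$. By Property 3, we have $d^-+d^+\leq\vol(\cD^*)$. Moreover,
\begin{align*}
q_i&\stackrel{(a)}\leq\int_{\Theta^-}c(\cD_\theta\cap\cQ_i)\,d\theta\\
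&\stackrel{(b)}=\int_{\Theta^-}c(\cD_\theta\cap\cA^*\cap\cQ_i)\,d\theta+d^-\\
&\stackrel{(c)}\leq a+d^-,
\end{align*}
where $(a)$ follows from \eqref{eq:lower} because $\Theta^-$ has measure at least $\rho/(4\lambda)$, $(b)$ follows from Property 4 and \eqref{eq:agree}, and $(c)$ follows from Property 3. Similarly, $q_i\leq b+d^+$. After the step, the links of $\cQ_i$ therefore contribute
\[
\vol(\cD^*)+\min\{a,q_i\}+\min\{b,q_i\}\geq2q_i
\]
to $\Phi_i$, whereas they contributed at most $q_i$ before.
\end{proof}

By \eqref{eq:total} and Lemma \ref{lem:count}, we obtain
\[
c(\cD)\leq8(1+2z^2)\lambda^2\frac{k\Lambda}{\delta}\leq\frac{\eta\Lambda}{\delta},
\]
which proves Theorem \ref{th:cut}.

\section{Proof of Theorem \ref{th:main}}\label{app:main}

The upper bound is Theorem \ref{th:conv}. For the lower bound, let $t=z+1$, write $\sigma\triangleq\sigma(t,z)$, and assume $\sigma>0$.

\subsection{From cuts to tree covers}

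We use the Gomory--Hu theorem for symmetric submodular functions \cite{gh,gr}: if $f$ is such a function on the subsets of a finite set, then there is a tree on this set such that, for any two elements, the minimum of $f$ over the sets that separate them is attained by a side of the bipartition defined by some edge of the tree path between them.

\begin{lem}\label{lem:gh}
Let $0\in\cT\subseteq\cV$ and $\cD\subseteq\cE$. Assume that no two of the terminals $u_0=0,u_1,\ldots,u_m$, $m\geq1$, have a route in $\cE\setminus\cD$. Then, there is a tree cover with $m+1$ bags and cost at most $c(\cD)$ in which every bag contains a terminal and every overlap is a set of at most $z$ non-terminals.
\end{lem}
\begin{proof}
Let $\cH$ consist of $\cE\setminus\cD$ and a loop at every vertex. Give weight $z+1$ to the terminals and weight $1$ to the other vertices. For $\cA\subseteq\cH$, let $f(\cA)$ be the weight of $\partial(\cA,\cH\setminus\cA)$. This function is symmetric and submodular, since the indicator that a given vertex is in the boundary is so.

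By Menger's theorem, at most $z$ non-terminals separate $u_i$ from $u_j$ for $i\neq j$. Let $\cA$ be the set of links of $\cH$ with an end in the component of $u_i$ after the removal of these vertices. Then, $\cA$ separates the loops at $u_i$ and $u_j$, and $f(\cA)\leq z$. Hence, in a Gomory--Hu tree of $f$, the edges of value at most $z$ separate the loops at $u_0,\ldots,u_m$ from each other. Delete an inclusion-minimal set of such edges with this property. By minimality, each remaining component contains exactly one of these loops. Contract the components to obtain a tree with $m+1$ nodes, each of which is a subset of $\cH$. Root it at the node that contains the loop at $0$, and number the nodes so that parents precede children.

Put each vertex $w$ in the bags of all the nodes of the smallest subtree that contains the links of $\cH$ at $w$. Every link of $\cE\setminus\cD$ then lies in a bag. The overlap $\cZ_j$ is contained in the parent bag, and it is the boundary of the bipartition defined by the edge from Node $j$ to its parent. It thus has weight at most $z$. In particular, it contains no terminal, and the user belongs to $\cB_0$ only.
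\end{proof}

\begin{lem}\label{lem:pad}
Let $s\in\iv{0,L-1}$, and let $\mathbf B$ be a tree cover with $|\cZ_j|\leq s$ and $\cB_j\neq\cZ_j$ for all $j\in\iv{1,m}$. Then, there is a tree cover with $1+\max\{1,m-s\}$ bags and cost at most $\cost(\mathbf B)$ in which every overlap has exactly $s$ servers and every bag other than the first has more than $s$ servers.
\end{lem}
\begin{proof}
If $m\leq s$, choose $v\in\cB_m\setminus\cZ_m$ and a set $\cZ\supseteq\cZ_m$ of $s$ servers with $v\notin\cZ$. Take the two bags $\cB_{<m}\cup\cZ$ and $\cB_m\cup\cZ$.

If $m>s$, merge $\cB_0,\ldots,\cB_s$ into one bag, which contains at least $s$ servers. Then, for $j=s+1,\ldots,m$ in this order, add to $\cB_j$ servers of its parent bag until its overlap has size $s$. This is possible because the parent bag has at least $s$ servers by then. It does not change the later overlaps.

In both cases, every old bag is contained in a new one, so that the cost does not increase.
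\end{proof}

\subsection{Packing routes for one committee}

Fix $\cT\subseteq\cV$ with $0\in\cT$. A \emph{plan} $\pi$ for $\cT$ is a tree on the vertex set $\cT$ together with a route for each of its edges. Let $\mu_\pi(e)$ be the number of times that the paths of $\pi$ use the link $e$. Define
\[
\nu(\cT)\triangleq\max\Big\{\sum_\pi w_\pi: w\geq0,\ \sum_\pi w_\pi\mu_\pi(e)\leq c_e,\ \forall e\Big\},
\]
with $\nu(\{0\})\triangleq\infty$.

\begin{lem}\label{lem:pack}
We have $\nu(\cT)\geq\sigma/(\eta t\lambda)$.
\end{lem}
\begin{proof}
Assume $|\cT|\geq2$. By Lemmas \ref{lem:gh} and \ref{lem:pad} with $s=z$, if $j+1$ terminals that include the user pairwise have no route in $\cE\setminus\cD$, then
\begin{align}\label{eq:many}
c(\cD)\geq\sigma\max\{1,j-z\}.
\end{align}
Taking $\cD=\emptyset$ shows that every other terminal has a route to the user, so that plans exist. By linear programming duality, there are lengths $\ell_e\geq0$ such that $\sum_ec_e\ell_e=\nu(\cT)$ and $\sum_e\mu_\pi(e)\ell_e\geq1$ for every plan $\pi$.

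Let $d(u,v)\in[0,\infty]$ be the length of a shortest route between $u$ and $v$. Let $d_1\geq\cdots\geq d_{|\cT|-1}$ be the edge weights of a minimum spanning tree of $\cT$ for $d$, so that $\sum_jd_j\geq1$. Fix $j$ and $0<\delta<d_j$. The graph on $\cT$ formed by the pairs with $d(u,v)\leq\delta$ has at least $j+1$ components. Choose $j+1$ terminals, one of which is the user, in distinct components. They pairwise have no route after the deletion of the set $\cD$ of Theorem \ref{th:cut}. By \eqref{eq:many}, we have $\sigma\max\{1,j-z\}\leq\eta\nu(\cT)/\delta$. Letting $\delta$ tend to $d_j$ and summing over $j$, we obtain
\[
1\leq\frac{\eta\nu(\cT)}{\sigma}\sum_{j=1}^{L}\frac1{\max\{1,j-z\}}\leq\frac{\eta\nu(\cT)}{\sigma}(z+\lambda).
\]
Finally, $z+\lambda\leq t\lambda$.
\end{proof}

A plan conveys one bit from the user to all of $\cT$ as follows. Orient its tree away from the user. For each tree edge, the tail writes the bit as a modulo-two sum of $t$ bits, of which $z$ are fresh and uniform, and sends one of them along each path of the route. This takes $\mu_\pi(e)$ bits on the link $e$. A set of at most $z$ non-terminals misses at least one path of each route, so that its view is independent of the conveyed bit.

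\subsection{The storage strategy}

\emph{Committees}: Let $N\triangleq\lceil72t^2\ln(12L^t)\rceil$. Form sets $\cT_1,\ldots,\cT_N$ that contain the user, and put each server in each of them independently with probability $1/t$. A set of $s$ servers meets a given committee with probability $h_s\triangleq1-(1-1/t)^s$, and
\[
h_t-h_z=\frac1t\Big(1-\frac1t\Big)^{t-1}\geq\frac1{\mathrm{e}t}.
\]
Let $\alpha$ be the largest number of committees met by $z$ servers, $\beta$ the smallest number met by $t$ servers, and $\gamma$ the largest number met by one server. By Hoeffding's inequality and the union bound, with probability at least $1-3L^t\exp(-N/(72t^2))\geq3/4$, we have
\[
\frac\alpha N\leq h_z+\frac1{12t},\quad\frac\beta N\geq h_t-\frac1{12t},\quad\frac\gamma N\leq\frac{13}{12t}.
\]
These inequalities imply
\begin{align}\label{eq:gap}
\beta-\alpha\geq\frac N{5t},\qquad\gamma\leq6(\beta-\alpha).
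\end{align}
Fix committees that satisfy \eqref{eq:gap}, and let $\nu\triangleq\min_{i}\nu(\cT_i)$.

\emph{Coding scheme}: For each committee that contains a server, take an optimal packing $(w_\pi)$, and use each plan $\pi$ at most $\lfloor nw_\pi/N\rfloor$ times. This conveys $b=n\nu/N-O(1)$ bits from the user to each committee, where the $O(1)$ term does not depend on $n$. Take $n$ large enough that $2^b>N$.

The file consists of $\beta-\alpha$ elements of the field with $2^b$ elements. The user forms a polynomial of degree less than $\beta$ whose $\beta-\alpha$ lowest coefficients are the file and whose other $\alpha$ coefficients are uniform. It evaluates the polynomial at $N$ distinct nonzero points. Any $\beta$ evaluations determine the file, and any $\alpha$ evaluations are independent of it \cite{bm,yamamoto}. The $i$th evaluation is conveyed to $\cT_i$. Every bit sent on a link is padded with a fresh bit of the key of this link. Each server stores the evaluations of its committees.

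\emph{Resources}: Each committee uses at most $nc_e/N$ bits on the link $e$, so that the keys suffice. Each server stores at most $\gamma b\leq6r^{(F)}$ bits.

\emph{Recoverability}: Any $t$ servers hold at least $\beta$ evaluations, which gives \eqref{eq:rec}.

\emph{Security}: Let $|\cU|\leq z$. The ciphertexts on the links that have no end in $\cU$ are uniform and independent of all the plaintexts, of $X_{\cU}$, and of $F$. The keys of $\cU$ are independent of all the plaintexts, of the local randomness, and of $F$. It thus suffices to consider the local randomness of $\cU$ and the plaintexts on its links. For a committee disjoint from $\cU$, this view is generated with fresh randomness, and its distribution does not depend on the conveyed evaluation. Hence, the whole view depends on the polynomial only through at most $\alpha$ evaluations, which gives \eqref{eq:sec}.

\emph{Rate}: Letting $n\to\infty$, we obtain from \eqref{eq:gap} and Lemma \ref{lem:pack}
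\begin{align}\label{eq:rate}
C_{\mathrm{link}}(t,z)\geq\frac{(\beta-\alpha)\nu}{N}\geq\frac{\nu}{5t}\geq\frac{\sigma}{5\eta t^2\lambda}=\frac\sigma\Gamma .
\end{align}

\section{Proof of Corollary \ref{cor:main}}\label{app:cor}

The condition $\sigma(t,z)\geq1$ is a finite system of linear inequalities in the rates. Consider a strategy that stores $r^{(F)}$ bits with keys of lengths $n_e$. By Theorem \ref{th:conv}, the rates $n_e/r^{(F)}$ satisfy this system, so that $\sum_en_e\geq Pr^{(F)}$. The same bound holds for a protocol over secure links, since one-time pads turn it into a link-by-link strategy. Conversely, multiply an optimal solution of the linear program by $\Gamma$. Theorem \ref{th:main} gives $C_{\mathrm{link}}(t,z)\geq1$ with total rate $\Gamma P$. This proves the first part.

For the second part, draw the $N$ committees of Appendix \ref{app:main} and output $\widehat C\triangleq\min_i\nu(\cT_i)/(5t)$. If \eqref{eq:gap} holds, then the strategy of Appendix \ref{app:main} gives $\widehat C\leq C(t,z)$, and Lemma \ref{lem:pack} gives $\widehat C\geq\sigma/\Gamma\geq C(t,z)/\Gamma$. For given lengths, a shortest plan is found by computing a minimum-cost flow for each pair of terminals and then a minimum spanning tree. This is a polynomial-time separation oracle for the dual of the program that defines $\nu(\cT_i)$, whose value can thus be computed in polynomial time by the ellipsoid method \cite{gls}. If no plan exists, then this value is $0$.

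\section{Proof of Theorem \ref{th:ext}}\label{app:ext}

\emph{Proof of \eqref{eq:ext1}}: A strategy for the thresholds $(z+1,z)$ satisfies \eqref{eq:sym}, and it satisfies \eqref{eq:rec} for every $t>z$. Hence, the lower bound follows from Theorem \ref{th:main}.

For the upper bound, consider a strategy that satisfies \eqref{eq:rec}, \eqref{eq:sec}, and \eqref{eq:sym}. Let $\iota_s\triangleq I(F;M,X_{\cS})$ for $|\cS|=s$. Since $\iota_z=0$ and $\iota_t=r^{(F)}$, there is $s\in\iv{z,t-1}$ with $\iota_{s+1}-\iota_s\geq r^{(F)}/(t-z)$. Apply Lemma \ref{lem:pad} with this $s$ to a tree cover with $m+1$ bags that attains $\sigma(z+1,z)$. The new cover has $\max\{1,m-s\}\geq m/t$ overlaps, and each term of Lemma \ref{lem:tree} is at least $\iota_{s+1}-\iota_s$. Hence,
\[
\frac mt\cdot\frac{r^{(F)}}{t-z}\leq nm\,\sigma(z+1,z).
\]

\emph{Proof of \eqref{eq:ext2}}: For the tree covers that define $\sigma_{\cT}(z)$, each term of Lemma \ref{lem:tree} equals $r^{(F)}$. This gives the upper bound.

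For the lower bound, assume $\sigma_{\cT}(z)>0$. Lemma \ref{lem:gh} allows us to replace \eqref{eq:many} by $c(\cD)\geq j\sigma_{\cT}(z)$ in the proof of Lemma \ref{lem:pack}. Since $\sum_{j=1}^L1/j\leq\lambda$, this proof then gives $\nu(\cT)\geq\sigma_{\cT}(z)/(\eta\lambda)$. Conveying the file itself with an optimal packing of plans, with one-time pads on the links, approaches the rate $\nu(\cT)$.

\begin{thebibliography}{99}

\bibitem{shamir}
A.~Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol.~22, no.~11, pp. 612--613, 1979.

\bibitem{blakley}
G.~R. Blakley, ``Safeguarding cryptographic keys,'' in \emph{Proc. National Computer Conference}, 1979, pp. 313--317.

\bibitem{chou}
R.~A. Chou, ``Quantifying the cost of privately storing data in distributed storage systems,'' arXiv:2207.13681, 2022.

\bibitem{chou2}
R.~A. Chou, ``Distributed secret sharing over a public channel from correlated random variables,'' arXiv:2110.10307, 2021.

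\bibitem{keshvari}
M.~Keshvari and R.~A. Chou, ``Communication and privacy trade-offs in distributed storage with shared secret keys,'' arXiv:2610.39112, 2026.

\bibitem{pin}
S.~Nitinawarat, C.~Ye, A.~Barg, P.~Narayan, and A.~Reznik, ``Secret key generation for a pairwise independent network model,'' \emph{IEEE Transactions on Information Theory}, vol.~56, no.~12, 2010.

\bibitem{nn}
S.~Nitinawarat and P.~Narayan, ``Perfect omniscience, perfect secrecy, and Steiner tree packing,'' \emph{IEEE Transactions on Information Theory}, vol.~56, no.~12, 2010.

\bibitem{nw}
C.~St.~J.~A. Nash-Williams, ``Edge-disjoint spanning trees of finite graphs,'' \emph{Journal of the London Mathematical Society}, vol.~36, 1961.

\bibitem{tutte}
W.~T. Tutte, ``On the problem of decomposing a graph into $n$ connected factors,'' \emph{Journal of the London Mathematical Society}, vol.~36, 1961.

\bibitem{ddwy}
D.~Dolev, C.~Dwork, O.~Waarts, and M.~Yung, ``Perfectly secure message transmission,'' \emph{Journal of the ACM}, vol.~40, no.~1, 1993.

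\bibitem{srr}
N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran, ``Distributed secret dissemination across a network,'' \emph{IEEE Journal of Selected Topics in Signal Processing}, vol.~9, no.~7, pp. 1206--1216, 2015.

\bibitem{le}
M.~Langberg and M.~Effros, ``Multiple key-cast over networks,'' arXiv:2302.03524, 2023.

\bibitem{sl}
R.~Sayyari and M.~Langberg, ``Secure (multiple) key-cast over networks: Multiple eavesdropping nodes,'' arXiv:2605.12209, 2026.

\bibitem{ando}
Y.~Ando, E.~Chen, G.~Kato, T.~Tsurumaru, D.~Zhang, and D.~Zvada, ``Key relay and secure network coding: One-shot equivalence and separation on undirected networks,'' arXiv:2611.16776, 2026.

\bibitem{gvy}
N.~Garg, V.~V. Vazirani, and M.~Yannakakis, ``Approximate max-flow min-(multi)cut theorems and their applications,'' \emph{SIAM Journal on Computing}, vol.~25, no.~2, 1996.

\bibitem{ck}
C.~Chekuri and S.~Khanna, ``Algorithms for 2-route cut problems,'' in \emph{Proc. ICALP}, 2008.

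\bibitem{bc}
S.~Barman and S.~Chawla, ``Region growing for multi-route cuts,'' in \emph{Proc. ACM-SIAM SODA}, 2010.

\bibitem{ks1}
P.~Kolman and C.~Scheideler, ``Towards duality of multicommodity multiroute cuts and flows: Multilevel ball-growing,'' in \emph{Proc. STACS}, 2011.

\bibitem{ks2}
P.~Kolman and C.~Scheideler, ``Approximate duality of multicommodity multiroute flows and cuts: Single source case,'' in \emph{Proc. ACM-SIAM SODA}, 2012.

\bibitem{cmvz}
J.~Chuzhoy, Y.~Makarychev, A.~Vijayaraghavan, and Y.~Zhou, ``Approximation algorithms and hardness of the $k$-route cut problem,'' in \emph{Proc. ACM-SIAM SODA}, 2012.

\bibitem{cn04}
I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Transactions on Information Theory}, vol.~50, no.~12, 2004.

\bibitem{dn}
I.~Damg{\aa}rd and J.~B. Nielsen, ``Scalable and unconditionally secure multiparty computation,'' in \emph{Proc. CRYPTO}, 2007.

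\bibitem{bm}
G.~R. Blakley and C.~Meadows, ``Security of ramp schemes,'' in \emph{Proc. CRYPTO}, 1984, pp. 242--268.

\bibitem{yamamoto}
H.~Yamamoto, ``Secret sharing system using $(k,L,n)$ threshold scheme,'' \emph{Electronics and Communications in Japan (Part I)}, vol.~69, no.~9, pp. 46--54, 1986.

\bibitem{chk}
J.~Chuzhoy and S.~Khanna, ``An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design,'' in \emph{Proc. IEEE FOCS}, 2009.

\bibitem{neumann}
J.~Neumann, H.~Kampermann, D.~Bru{\ss}, and A.~Trushechkin, ``Bounds on quantum conference key agreement in pair-entangled networks,'' arXiv:2605.18399, 2026.

\bibitem{cn08}
I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiterminal channel models,'' \emph{IEEE Transactions on Information Theory}, vol.~54, no.~6, 2008.

\bibitem{chowliu}
C.~K. Chow and C.~N. Liu, ``Approximating discrete probability distributions with dependence trees,'' \emph{IEEE Transactions on Information Theory}, vol.~14, no.~3, 1968.

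\bibitem{mason}
J.~H. Mason, ``On a class of matroids arising from paths in graphs,'' \emph{Proceedings of the London Mathematical Society}, vol.~25, 1972.

\bibitem{ip}
A.~W. Ingleton and M.~J. Piff, ``Gammoids and transversal matroids,'' \emph{Journal of Combinatorial Theory, Series B}, vol.~15, 1973.

\bibitem{eisenbud}
D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{gh}
R.~E. Gomory and T.~C. Hu, ``Multi-terminal network flows,'' \emph{Journal of the Society for Industrial and Applied Mathematics}, vol.~9, no.~4, 1961.

\bibitem{gr}
M.~X. Goemans and V.~S. Ramakrishnan, ``Minimizing submodular functions over families of sets,'' \emph{Combinatorica}, vol.~15, no.~4, 1995.

\bibitem{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\end{thebibliography}

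\end{document}
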